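# A short proof of the limit theorem for kernel regression with a circular long-memory design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beran, Steffens and Ghosh (2022) obtained a degenerate Gaussian limit for circular Nadaraya–Watson estimators when the design and the errors are independent long-memory processes, the errors being Gaussian and the design subordinated to a Gaussian process. We derive this limit, and the rate decomposition behind it, from one Taylor expansion and one covariance inequality. The proof holds under the original smoothness assumptions, for bandwidths that make bias and local variance negligible. It also removes the condition linking the two memory parameters. Two corrections to the original statement are needed: the responses must be averaged before reduction modulo $2\pi$, and the point at which the circle is cut must be excluded. Counterexamples show that neither can be omitted. For reduced responses, the kernel-weighted mean direction is shown to have the same limit away from the cut.

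**Keywords** Circular time series · Kernel regression · Long-range dependence · Gaussian subordination · Hermite expansion

## 1 Introduction

Wind directions and other angular measurements are often recorded over time, and their serial correlations may decay slowly. The effect of long memory on kernel regression has been studied mainly for real-valued data. Hidalgo (1997) found limit laws that depend neither on the point of estimation nor on the memory of the regressors. For an iid design, Csörgő and Mielniczuk (1999) showed that large bandwidths lead to a completely dependent limit and small bandwidths to white noise. Mielniczuk and Wu (2004) treated dependent designs by martingale methods. Kulik and Lorek (2011) combined martingale approximation with Hermite expansions in a five-term decomposition of the error. Guo and Koul (2008) used Hermite expansions for kernel estimators of a variance function, under a lower bound on the bandwidth that depends on the memory of the design.

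Beran, Steffens and Ghosh (2022), henceforth BSG, studied the circular model

$$
\vartheta_t=Y_t \bmod 2\pi,\qquad Y_t=\mu(\psi_t)+Z_t, \tag{1}
$$

where $\psi_t$ and $Z_t$ have long memory. Their main result (Theorem 2 there) is that, for a range of bandwidths, the standardized estimation errors at finitely many points converge to one and the same normal variable. It rests on a rate decomposition (Theorem 1 there). Their proof passes to Wold representations, conditions on past innovations, and refers to Mielniczuk and Wu (2004) for the stochastic bounds and to Tsuruta and Sagae (2017) for the bias.

This paper gives a direct proof of both theorems. We cut the Hermite expansion of a kernel weight at a fixed order $Q$, chosen so that the $Q$th powers of the design correlations are summable. The tail then behaves like a short-memory sequence. Each of the finitely many remaining coefficients is an integral of the same type as the bias, so one Taylor expansion handles them all. No innovations, martingales or limit theorems for dependent sequences are needed.

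The tools are classical. The bound on the tail of a Hermite series is familiar from Taqqu (1975), Breuer and Major (1983) and Arcones (1994). Kulik and Lorek (2011), whose argument is the closest to ours, cut the series after its linear term. Centring the weights in order to extract the mean of the errors appears in Guo and Koul (2008) and in BSG. The simplification here comes from cutting at order $Q$ and treating the bias and the low-order coefficients together. It also gives a stronger result: a condition of BSG on the memory of the design turns out to be unnecessary.

Read literally, the two theorems of BSG are false in two respects, and we prove them with the following corrections.

- The linear estimator must average the $Y_t$, as it implicitly does in the original proof. An average of the reduced angles $\vartheta_t$ can be inconsistent (Example 1). For the case where only $\vartheta_t$ is observed, we obtain the same limit for the weighted mean direction (Theorem 3).
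- The single point $-\pi\equiv\pi$ must be excluded, even if $\mu$ is smooth and periodic (Example 2).

The separate result of BSG on uniform consistency is not considered.

Section 2 contains the assumptions and the estimators. Section 3 states the results, and Sect. 4 notes the consequence for confidence intervals. Proofs are collected in the Appendix.

## 2 Definitions

### 2.1 Definition of the model

Fix an even integer $p\ge2$, the order of the kernel. Model (1) is considered under the following assumptions.

- (A1) $X_t$ and $Z_t$ $(t\in\mathbb Z)$ are independent, centred, stationary Gaussian processes with $\operatorname{var}(X_t)=1$. For some $H_X,H_Z\in(\frac12,1)$, their autocovariances satisfy $\gamma_X(k)=O(k^{2H_X-2})$ and $\gamma_Z(k)=O(k^{2H_Z-2})$ as $k\to\infty$. The spectral density of $Z_t$ satisfies $f_Z(\lambda)\sim c_{f,Z}|\lambda|^{1-2H_Z}$ as $\lambda\to0$, with $c_{f,Z}>0$.
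- (A2) $\psi_t=G^{-1}(\Phi(X_t))$, where $\Phi$ is the standard normal distribution function and $G$ is a distribution function on $[-\pi,\pi)$ whose density $g$ is positive and of class $C^{p-1}$ on $(-\pi,\pi)$.
- (A3) $\mu$ is of class $C^p$ on $(-\pi,\pi)$, and $E[\mu^2(\psi_0)]<\infty$.

By (A2), $X_t=x(\psi_t)$, where $x=\Phi^{-1}\circ G$ is of class $C^p$ on $(-\pi,\pi)$.

**Remark 1** These conditions follow from those of BSG. There $g$ is positive with $p$ square integrable derivatives, which gives (A2). Also, $\tilde\mu=\mu\circ x^{-1}$ is of class $C^{p+2}$, so $\mu=\tilde\mu\circ x$ is of class $C^p$. Finally, $\tilde\mu'$ is square integrable, so $E[\tilde\mu^2(X_0)]<\infty$ by the Gaussian Poincaré inequality.

Let $\mathcal H_0=1,\ \mathcal H_1(y)=y,\ \mathcal H_2,\dots$ be the Hermite polynomials, normalized to form an orthonormal basis for the standard normal law. We use Mehler's identity: $E[\mathcal H_q(X_0)\mathcal H_r(X_k)]$ equals $\gamma_X(k)^q$ if $q=r$, and zero otherwise (see e.g. Beran et al. 2013). For a square integrable $\xi_t=h(X_t)$ with coefficients $a_q(\xi)=E[\xi_0\mathcal H_q(X_0)]$, it gives

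$$
\operatorname{cov}(\xi_0,\xi_k)=\sum_{q\ge1}a_q^2(\xi)\,\gamma_X(k)^q,\qquad \sum_{q\ge0}a_q^2(\xi)=E\xi_0^2. \tag{2}
$$

Throughout, $Q\ge2$ is a fixed integer with $Q(2-2H_X)>1$, so that

$$
\sum_k|\gamma_X(k)|^Q<\infty. \tag{3}
$$

A bar denotes the average over $t=1,\dots,n$. Constants $C$ do not depend on $n$, on the lag $k$, or on the bandwidth $b$, which is taken sufficiently small.

### 2.2 Kernel estimation of the conditional mean direction

BSG use the kernels of Hall et al. (1987) and Tsuruta and Sagae (2017), which are proportional to $L((1-\cos u)/b^2)$. Write $m_l=\int_0^\infty L(r)r^{(l-1)/2}dr$. We need only the following part of their definition of a kernel of order $p$.

- (L) $L$ is continuous on $[0,\infty)$, $L(r)=O(r^{-(p+3)/2})$ as $r\to\infty$, $m_0\neq0$, and $m_l=0$ for even $l$ with $0<l<p$.

Put $K(v)=L(v^2/2)/(\sqrt2\,m_0)$. Symmetry and the substitution $r=v^2/2$ give

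$$
\int_{\mathbb R} K(v)dv=1,\qquad \int_{\mathbb R} v^lK(v)dv=0\quad(0<l<p),\qquad |K(v)|\le C(1+|v|)^{-p-3}. \tag{4}
$$

Since $1-\cos u=2\sin^2(u/2)$, the circular kernel is a constant multiple of

$$
K_b(u)=b^{-1}K\big(2b^{-1}\sin(u/2)\big).
$$

The constant cancels in the Nadaraya–Watson estimator

$$
\hat\mu_n(w)=\frac{\sum_{t=1}^nK_b(\psi_t-w)Y_t}{\sum_{t=1}^nK_b(\psi_t-w)}.
$$

For reduced responses we use the weighted mean direction (cf. Di Marzio et al. 2013),

$$
\check\mu_n(w)=\arg\sum_{t=1}^nK_b(\psi_t-w)e^{i\vartheta_t}.
$$

Where these expressions are undefined, they may be given any value. The next lemma is the usual bias calculation.

**Lemma 1** *Assume (L), and let $w\in(-\pi,\pi)$ and $j\in\{1,\dots,p\}$. Let $F$ be integrable on $(-\pi,\pi)$, with $F(u)=P(u)+O(|u-w|^j)$ as $u\to w$ for some polynomial $P$. Then, as $b\to0$,*

$$
\int_{-\pi}^{\pi}K_b(u-w)F(u)du=P(w)+O(b^j),\qquad \int_{-\pi}^{\pi}K_b^2(u-w)|F(u)|du=O(b^{-1}).
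$$

## 3 Asymptotic results

For fixed $w\in(-\pi,\pi)$, write

$$
W_t=K_b(\psi_t-w),\qquad U_t=W_t\,[\mu(\psi_t)-\mu(w)],\qquad \omega=EW_0.
$$

All that we need to know about the design is contained in two covariance bounds.

**Lemma 2** *Assume (A1) to (A3) and (L). As $b\to0$, we have $\omega\to g(w)$ and $EU_0=O(b^p)$. Moreover, for all $k\in\mathbb Z$,*

$$
|\operatorname{cov}(W_0,W_k)|\le C\big(|\gamma_X(k)|+b^{-1}|\gamma_X(k)|^Q\big), \tag{5}
$$

$$
|\operatorname{cov}(U_0,U_k)|\le C\big(b^{2p}|\gamma_X(k)|+b^{-1}|\gamma_X(k)|^Q\big). \tag{6}
$$

Summing over $k$ leads to an expansion of the estimator.

**Theorem 1** *Assume (A1) to (A3) and (L). Let $w\in(-\pi,\pi)$, $b\to0$ and $nb\to\infty$. Then*

$$
\hat\mu_n(w)-\mu(w)=\beta+\bar Z+O_p\big((nb)^{-1/2}\big)+O_p\big(b^pn^{H_X-1}\big)+o_p\big(n^{H_Z-1}\big), \tag{7}
$$

*where $\beta=EU_0/\omega=O(b^p)$ is deterministic and $\bar Z=O_p(n^{H_Z-1})$.*

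Since $p\ge2$, this contains the decomposition in Theorem 1 of BSG, whose design term is $O_p(b^2n^{H_X-1})$. In (7), that term is of smaller order than $b^p$ for every $p$, so it puts no constraint on the bandwidth.

**Theorem 2** *Assume (A1) to (A3) and (L), and let $b=b_n>0$ satisfy*

$$
n^{1-H_Z}b^p\to0,\qquad n^{2H_Z-1}b\to\infty. \tag{8}
$$

*Then, for any $w_1,\dots,w_m\in(-\pi,\pi)$,*

$$
n^{1-H_Z}\big[\hat\mu_n(w_1)-\mu(w_1),\dots,\hat\mu_n(w_m)-\mu(w_m)\big]\underset{d}{\to}[c_\mu,\dots,c_\mu]\,\zeta, \tag{9}
$$

*where $\zeta$ is standard normal and*

$$
c_\mu^2=\frac{c_{f,Z}\,\Gamma(2-2H_Z)\sin(\pi H_Z-\pi/2)}{H_Z(H_Z-\frac12)}.
$$

*Bandwidths satisfying (8) exist if and only if $H_Z>(p+1)/(2p+1)$.*

**Remark 2** Theorem 2 of BSG concerns the optimal bandwidths of their Corollary 1, that is, those satisfying their condition (27). This amounts to (8) together with $b^2n^{H_X-H_Z}\to0$. They also require $H_Z>(H_X+2)/5$. Neither additional condition is needed. For example, with $p=4$ and $H_X=0.95$, the lower bound on $H_Z$ drops from $0.59$ to $5/9$.

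The same limit holds when only the reduced angles are available.

**Theorem 3** *Under the assumptions of Theorem 2, including (8), the convergence (9) holds with $\check\mu_n$ in place of $\hat\mu_n$, the differences being reduced modulo $2\pi$ to $[-\pi,\pi)$.*

The two examples below justify the corrections described in the Introduction. They play no part in the proofs. Both use $g=1/(2\pi)$ and the von Mises kernel $L(r)=e^{-r}$, for which $p=2$.

**Example 1** Let $\mu\equiv\mu_0\in(0,\pi)$, and replace $Y_t$ in $\hat\mu_n$ by $\vartheta_t\in[-\pi,\pi)$. The normalized weights are positive and independent of the $\vartheta_t$. The estimator therefore lies in $[-\pi,\pi)$ and has, for every $n$, the expectation

$$
E\vartheta_0=\mu_0-2\pi\sum_{j\ge1}P\big(|Z_0-(2j-1)\pi|\le\mu_0\big)<\mu_0.
$$

Hence it does not converge in probability to $\mu_0$.

**Example 2** Let $\mu=\sin$, $w=-\pi$ and $b=n^{-1/5}$. Let $X_t$ and $Z_t$ be fractional Gaussian noises with $H_X=0.9$ and $H_Z=0.65$. All conditions of BSG hold, including their (27) and (29).

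Here $\psi_t=2\pi\Phi(X_t)-\pi$. Thus $W_t$ is a positive even function of $X_t$, while $U_t=W_t\sin\psi_t$ is odd and has the sign of $X_t$. Integration near $\pm\pi$ gives $EW_0=O(1)$, $EW_0^2=O(b^{-1})$, $EU_0^2=O(b)$ and, for some $c>0$,

$$
a_1(U)=E|U_0X_0|\ge E\big[|U_0|\,1\{|X_0|\ge1\}\big]\ge cb.
$$

By (2) and parity,

$$
E\big(\bar U-a_1(U)\bar X\big)^2\le\frac{Cb}{n}\sum_{|k|<n}|\gamma_X(k)|^3=O(n^{-0.8}),
$$

$$
E\Big(\frac1n\sum_{t=1}^nW_tZ_t\Big)^2\le\frac Cn\sum_{|k|<n}|\gamma_Z(k)|\big(1+b^{-1}\gamma_X(k)^2\big)=O(n^{-0.7}).
$$

Hence $\bar W[\hat\mu_n(w)-\mu(w)]=a_1(U)\bar X+O_p(n^{-0.35})$. The first term on the right is centred normal, with standard deviation at least a constant times $n^{-0.3}$. Since $0<\bar W=O_p(1)$, it follows that $n^{1-H_Z}|\hat\mu_n(w)-\mu(w)|\to\infty$ in probability. Both the rate and the limit law therefore fail at the cut.

## 4 Asymptotic confidence intervals

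Let $q_{1-\alpha/2}$ be the $(1-\alpha/2)$-quantile of $\zeta$. Under the assumptions of Theorem 2, the arcs

$$
\check\mu_n(w_j)\pm c_\mu n^{H_Z-1}q_{1-\alpha/2}\qquad(j=1,\dots,m)
$$

cover $\mu(w_1),\dots,\mu(w_m)$ simultaneously with probability tending to $1-\alpha$, by Theorem 3. By Slutsky's lemma, $c_\mu$ and $H_Z$ may be replaced in the half-width by estimates with $\hat c_\mu\to_p c_\mu$ and $(\hat H_Z-H_Z)\log n\to_p0$. Since (8) does not involve $H_X$, the joint test on $(H_Z,H_X)$ that BSG propose for higher order kernels reduces to a test on $H_Z$ alone.

## Appendix: proofs

**Proof (of Lemma 1)** Choose $\delta>0$ such that $J=[w-\delta,w+\delta]\subset(-\pi,\pi)$ and $F$ is bounded on $J$. On $(-\pi,\pi)\setminus J$, $|\sin((u-w)/2)|$ is bounded away from zero, so $K_b(u-w)=O(b^{p+2})$ uniformly by (4). This region contributes $O(b^{p+2})$ to each integral.

On $J$, substitute $bv=2\sin((u-w)/2)$. The integrals become

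$$
\int_{\mathbb R}K(v)\tilde F(bv)dv\qquad\text{and}\qquad b^{-1}\int_{\mathbb R}K^2(v)|\tilde F(bv)|dv,
$$

where $\tilde F(s)=F(w+2\arcsin(s/2))(1-s^2/4)^{-1/2}$ for $|s|\le2\sin(\delta/2)$, and $\tilde F(s)=0$ otherwise. As $\tilde F$ is bounded, the second claim follows.

By Taylor's theorem there is a polynomial $\tilde P$ of degree less than $j$, with $\tilde P(0)=P(w)$, such that $|\tilde F(s)-\tilde P(s)|\le C|s|^j$ near $0$. Since $\tilde F$ is bounded, this holds on all of $\mathbb R$ with a larger $C$. By (4), $\int K(v)\tilde P(bv)dv=P(w)$, and the remainder is at most $Cb^j\int|v|^j|K(v)|dv=O(b^j)$. $\square$

**Proof (of Lemma 2)** Cutting the series (2) at $Q$ and using $|\gamma_X(k)|\le1$, we obtain

$$
|\operatorname{cov}(\xi_0,\xi_k)|\le|\gamma_X(k)|\sum_{q=1}^{Q-1}a_q^2(\xi)+|\gamma_X(k)|^Q\,E\xi_0^2. \tag{10}
$$

We apply this to $W$ and $U$. Their second moments are $O(b^{-1})$, by Lemma 1 with $F=g$ and $F=[\mu-\mu(w)]^2g$. With $F_q(u)=g(u)\mathcal H_q(x(u))$, their coefficients are

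$$
a_q(W)=\int_{-\pi}^{\pi}K_b(u-w)F_q(u)du,\qquad a_q(U)=\int_{-\pi}^{\pi}K_b(u-w)[\mu(u)-\mu(w)]F_q(u)du.
$$

Both $F_q$ and $[\mu-\mu(w)]F_q$ are integrable, by (A3) and the Cauchy–Schwarz inequality.

Since $F_q$ is of class $C^{p-1}$ and $p\ge2$, Lemma 1 with $j=1$ gives $a_q(W)\to F_q(w)$.

Next, expand $\mu(u)-\mu(w)$ at $w$ with remainder $O(|u-w|^p)$, and $F_q(u)$ with remainder $O(|u-w|^{p-1})$. The first factor is $O(|u-w|)$. The product is therefore a polynomial vanishing at $w$, plus $O(|u-w|^p)$. Lemma 1 with $j=p$ gives $a_q(U)=O(b^p)$.

The case $q=0$ yields the statements on $\omega$ and $EU_0$. Inserting the bounds for $q=1,\dots,Q-1$ in (10) yields (5) and (6). $\square$

**Proof (of Theorem 1)** Lemma 2 and $g(w)>0$ give $\beta=O(b^p)$. Put $S=n^{-1}\sum_{t=1}^n(W_t-\omega)Z_t$. Then $\bar W[\hat\mu_n(w)-\mu(w)]=\bar U+S+\omega\bar Z$, which rearranges to

$$
\bar W\,\big[\hat\mu_n(w)-\mu(w)-\beta-\bar Z\big]=(\bar U-EU_0)+S-(\bar W-\omega)(\beta+\bar Z). \tag{11}
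$$

Any square integrable stationary sequence, real or complex, satisfies

$$
E|\bar\xi|^2\le\frac1n\sum_{|k|<n}|E(\xi_0\xi_k^*)|, \tag{12}
$$

where $*$ denotes complex conjugation. In particular, $\bar Z=O_p(n^{H_Z-1})$. By independence, $(W_t-\omega)Z_t$ is centred with autocovariance $\operatorname{cov}(W_0,W_k)\gamma_Z(k)$. Hence (12), (5), (6) and (3) give

$$
\begin{aligned}
\operatorname{var}(\bar W)&\le C\big(n^{2H_X-2}+(nb)^{-1}\big),\\
\operatorname{var}(\bar U)&\le C\big(b^{2p}n^{2H_X-2}+(nb)^{-1}\big),\\
ES^2&\le\frac Cn\sum_{|k|<n}|\gamma_X(k)\gamma_Z(k)|+\frac{C}{nb}=o\big(n^{2H_Z-2}\big)+O\big((nb)^{-1}\big).
\end{aligned} \tag{13}
$$

The last equality holds because $\gamma_X(k)\gamma_Z(k)=o(k^{2H_Z-2})$ and $2H_Z-2>-1$.

By Chebyshev's inequality, the right-hand side of (11) is

$$
O_p\big((nb)^{-1/2}\big)+O_p\big(b^pn^{H_X-1}\big)+o_p\big(n^{H_Z-1}\big),
$$

and $\bar W\to_p g(w)>0$. Dividing by $\bar W$ gives (7). $\square$

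**Proof (of Theorem 2)** Condition (8) says that $b^p$ and $(nb)^{-1/2}$ are both $o(n^{H_Z-1})$. In particular, $b\to0$ and $nb\to\infty$. By (7),

$$
\hat\mu_n(w_j)-\mu(w_j)=\bar Z+o_p(n^{H_Z-1})\qquad(j=1,\dots,m).
$$

The variable $\bar Z$ is the same for all $j$, and it is exactly normal with mean zero. Its variance is given by the standard calculation

$$
\int_{-\pi}^{\pi}\frac{\sin^2(n\lambda/2)}{n^2\sin^2(\lambda/2)}f_Z(\lambda)d\lambda\sim c_{f,Z}\,n^{2H_Z-2}\int_{\mathbb R}\frac{4\sin^2(y/2)}{|y|^{1+2H_Z}}dy=c_\mu^2\,n^{2H_Z-2}.
$$

Here frequencies outside a neighbourhood of $0$ contribute $O(n^{-2})$, and dominated convergence applies to the rest after substituting $y=n\lambda$. This proves (9).

Finally, (8) can be met if and only if $1-2H_Z<(H_Z-1)/p$, that is, $H_Z>(p+1)/(2p+1)$. $\square$

This completes the proof of the two theorems of BSG in their corrected form. It remains to treat reduced responses.

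**Proof (of Theorem 3)** Fix $w\in(-\pi,\pi)$. Put $V_t=e^{iZ_t}$, $R=EV_t=e^{-\gamma_Z(0)/2}$ and $U_t'=W_t\,(e^{i[\mu(\psi_t)-\mu(w)]}-1)$. Modulo $2\pi$, the error $\check\mu_n(w)-\mu(w)$ is the argument of

$$
T=\frac{e^{-i\mu(w)}}{n}\sum_{t=1}^nW_te^{i\vartheta_t}=\frac1n\sum_{t=1}^nU_t'V_t+\frac1n\sum_{t=1}^n(W_t-\omega)(V_t-R)+R\bar W+\omega(\bar V-R).
$$

Lemma 2 applies to the real and imaginary parts of $U_t'$, with $\mu$ replaced by $\cos(\mu-\mu(w))$ and $\sin(\mu-\mu(w))$. The product moments of each part at lag $k$ are thus at most $C(b^{2p}+b^{-1}|\gamma_X(k)|^Q)$ in absolute value. The $V_t$ are independent of the design and have modulus one. By (12), the first average on the right is therefore $O_p(b^p+(nb)^{-1/2})$.

The Gaussian characteristic function gives $E(V_0V_k^*)=R^2e^{\gamma_Z(k)}$ and $E(V_0Z_k)=iR\gamma_Z(k)$. So $V_t-R$ has autocovariance $R^2(e^{\gamma_Z(k)}-1)=O(|\gamma_Z(k)|)$, and the second average obeys the bound for $S$ in (13).

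Likewise, $V_t-R-iRZ_t$ is centred with autocovariance

$$
R^2\big(e^{\gamma_Z(k)}-1-\gamma_Z(k)\big)=o(k^{2H_Z-2}).
$$

By (12), $\bar V-R=iR\bar Z+o_p(n^{H_Z-1})$. Under (8), therefore,

$$
T=R(\bar W+i\omega\bar Z)+o_p(n^{H_Z-1}).
$$

Since $\bar W$ is real, and both $\bar W$ and $\omega$ tend to $g(w)>0$, we get $\arg T=\bar Z+o_p(n^{H_Z-1})$. The conclusion follows as in the proof of Theorem 2. $\square$
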